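# Spurious Minima of Shared-Frame Merit Functions for Second-order Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality conditions of a cone program can be written with one Jordan frame for both the primal and the dual variable, and a scalar complementarity function applied to paired eigenvalues. We ask whether the resulting least-squares merit function has spurious local minima. If the eigenvalues are not ordered, it can have them for every locally Lipschitz complementarity function, already over one three-dimensional cone. If they are kept in opposite order, the answer depends on one property of the scalar merit function $\psi$. Under the usual sign condition on its derivatives and mild smoothness and growth assumptions, the following are equivalent:

- $\psi$ is convex in each argument separately.
- For every symmetric cone program with independent constraints, and almost every weighting of the equations and scaling of the cone, all stationary points are solutions.

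The Fischer–Burmeister function fails this test, and a simple modification passes it. For second-order cones, and almost every weighting and scaling, we obtain a descent method that converges to the new solution set from an old solution whose residual is less than the distance of the new data to infeasibility.

**Key words.** Second-order cone, symmetric cone, complementarity, merit function, Q method, warm start

## 1 Introduction and Notations

### 1.1 Motivation

Xia [17] re-optimizes a second-order cone program (SOCP) by Newton's method. In her systems, the primal and dual variables of each cone are built from a common direction. System [17, (15)] takes $\mathbf x=\lambda\mathbf z$ and $\mathbf s=\omega R\mathbf z$. System [17, (23)] gives them the same Jordan frame, as the Q method does [1, 2]. For large cones this nearly halves the number of cone variables. It also allows any scalar complementarity function to be used without constructing a cone-valued version of it. The method is globalized by descent on a sum of squares, and [17, §7] warns that the descent may end at a local minimum or a saddle point.

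No such warning is needed when $\mathbf x$ and $\mathbf s$ are independent. Stationary points of the Fischer–Burmeister merit function of a monotone problem are solutions, over the orthant [10], second-order cones [6] and the semidefinite cone [16]. These theorems rely on properties of particular cone-valued functions, and they do not apply on the nonconvex set of pairs with a common frame. The general theory in [12] compares a problem with a parametrization of it, whereas our concern is the landscape on that set itself. Recent work on warm starts [7, 13] and on conic Newton methods [3] uses other formulations.

We therefore ask: *does sharing the frame necessarily create spurious minima, and if not, which scalar functions avoid them?* To our knowledge, neither part has been studied.

The answer involves the ordering of eigenvalues that [17, (24)] assumes at the solution for its local analysis. Without the ordering, no locally Lipschitz complementarity function avoids spurious minima. With it, and under the assumptions of §2, the functions that work on all symmetric cones are exactly the separately convex ones. Some genericity is needed, as in the Burer–Monteiro theory [5]. Here it is placed on weights and a scaling chosen by the user, so the program itself may be degenerate.

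The merit functions are defined in §2. Unordered frames are treated in §3, and the characterization for ordered frames is proved in §4. It is applied to warm starting in §5. The scope of the results is discussed in §6.

### 1.2 Notations

Bold letters are vectors, and semicolons stack them. We write $\mathbf x=(x_0;\bar{\mathbf x})$, $\mathcal Q_d=\{\mathbf x\in\mathbb R^d: x_0\ge\|\bar{\mathbf x}\|\}$, $R=\operatorname{Diag}(1,-1,\dots,-1)$ and $a_+=\max(a,0)$.

Let $\mathbb V$ be a product of $n$ Euclidean Jordan algebras, called blocks, with identity $\mathbf e$ and cone of squares $K$. We identify $\mathbb V$ with $\mathbb R^N$ through a basis that is orthonormal for the trace inner product. For a block $\mathcal Q_d$ with $d\ge2$, the product is normalized so that the Jordan frames are $(1;\pm\mathbf u)/\sqrt2$ with $\|\mathbf u\|=1$.

Besides the spectral theorem, we use the following facts from [9].

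- Orthogonal idempotents $\mathbf e_1,\dots,\mathbf e_k$ that sum to the identity give an orthogonal Peirce decomposition into subspaces $\mathbb V_{\alpha\beta}$, $\alpha\le\beta$.
- If $L_{\mathbf z}$ denotes multiplication by $\mathbf z$, then $D=[L_{\mathbf z},L_{\mathbf z'}]$ is a derivation, and $\exp(\tau D)$ maps frames to frames.
- For $\mathbf t\in\operatorname{int}K$, the quadratic representation $T$ of $\mathbf t^{1/2}$ is a symmetric automorphism of $K$ with $T\mathbf e=\mathbf t$ and $T^{-1}\mathbf e=\mathbf t^{-1}$.
- For $\mathbf z\in K$, the space $F(\mathbf z)=\operatorname{span}(K\cap\mathbf z^\perp)$ is the Peirce subalgebra of the idempotent belonging to the eigenvalue zero of $\mathbf z$.

A pair $(\mathbf x,\mathbf s)\in K\times K$ is *complementary* if $\langle\mathbf x,\mathbf s\rangle=0$. Such a pair has a common frame.

## 2 The Merit Functions

Consider the program $\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\in K\}$. Throughout, $A\in\mathbb R^{m\times N}$ has full row rank. With the signs of [17], the optimality conditions are

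$$A\mathbf x=\mathbf b,\qquad \mathbf s-A^T\mathbf y=\mathbf c,\qquad(\mathbf x,\mathbf s)\text{ complementary}.\tag{1}$$

The program is *strictly feasible* if the two linear equations have a solution with $\mathbf x,\mathbf s\in\operatorname{int}K$.

A *scalar merit function* is a continuous $\psi:\mathbb R^2\to[0,\infty)$ that vanishes exactly when $\lambda\ge0$, $\omega\ge0$ and $\lambda\omega=0$. We use two assumptions.

**(A1)** $\psi$ is $C^1$, and $\psi_\lambda\psi_\omega>0$ wherever $\psi>0$.

**(A2)** $\psi$ is $C^2$ wherever $\psi>0$, and $\psi\to\infty$ when either argument tends to $-\infty$ with the other fixed.

The sign condition in (A1) is the one behind the proof in [10]. Let $\phi(\lambda,\omega)=\sqrt{\lambda^2+\omega^2}-\lambda-\omega$ be the Fischer–Burmeister function. Both $\frac12\phi^2$ and

$$\psi_*(\lambda,\omega)=\tfrac12(\lambda_+\omega_+)^2+\tfrac12\big(\phi(\lambda,\omega)_+\big)^2\tag{2}$$

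satisfy (A1) and (A2). The function $\psi_*$ is a minor variant of those in [11]. Since $\phi$ is convex, $\psi_*$ is *separately convex*, that is, convex in each argument when the other is fixed.

**Definition 1.** A pair $(\mathbf x,\mathbf s)$ is *ordered* if each block has a Jordan frame $\mathbf f_1,\dots,\mathbf f_r$ in which

$$\mathbf x=\sum_j\lambda_j\mathbf f_j,\quad \mathbf s=\sum_j\omega_j\mathbf f_j,\qquad\lambda_1\ge\dots\ge\lambda_r,\quad\omega_1\le\dots\le\omega_r.$$

The set $\mathcal O$ of ordered pairs is closed and contains all complementary pairs. On $\mathcal O$, let $\Theta(\mathbf x,\mathbf s)$ be the sum of $\psi(\lambda_j,\omega_j)$ over all indices and blocks.

Choose positive weights $\mathbf w\in\mathbb R^{m+N}$, and write $\|\mathbf r\|_{\mathbf w}^2=\sum_jw_jr_j^2$. Choose also a scaling point $\mathbf t\in\operatorname{int}K$, with $T$ as in §1.2. The *ordered merit function* on $\mathcal O\times\mathbb R^m$ is

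$$\Psi(\mathbf x,\mathbf s,\mathbf y)=\tfrac12\big\|(AT\mathbf x-\mathbf b;\ T^{-1}\mathbf s-A^T\mathbf y-\mathbf c)\big\|_{\mathbf w}^2+\Theta(\mathbf x,\mathbf s).\tag{3}$$

It vanishes exactly when $(T\mathbf x,T^{-1}\mathbf s,\mathbf y)$ solves (1). For unit weights and $\mathbf t=\mathbf e$, it is the merit function of [17, (23)] restricted to unit directions and to the ordering [17, (24)], up to a constant factor in the eigenvalues.

A point is *stationary* if, for every representation in Definition 1, the one-sided derivative of $\Psi$ is nonnegative along

- every change of $\mathbf y$;
- every change of the coefficients that preserves their order;
- every rotation $\exp(\tau D)$ of the frame.

Local minimizers are stationary.

**Definition 2.** A *trap* of a continuous function $\Psi\ge0$ on a closed set is a bounded, relatively open set $U$ with $0<\min_{\bar U}\Psi<\min_{\partial U}\Psi$.

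A trap contains a local minimizer with positive value. It remains a trap under small changes of the data, the weights and the scaling. Since $A$ has full row rank, a trap of $\min_{\mathbf y}\Psi$, multiplied by a large ball in $\mathbf y$, is a trap of $\Psi$. We therefore minimize over $\mathbf y$ whenever we construct one.

## 3 Unordered Frames

All negative results in this section use the strictly feasible program

$$\min\ \epsilon x_1\quad\text{s.t.}\quad x_0=1,\quad x_2=\tfrac12,\quad\mathbf x\in\mathcal Q_3.\tag{4}$$

Its feasible set is a segment $S$. For $\epsilon>0$ its solution has $x_1=-\sqrt3/2$.

Let a reformulation be given by continuous maps $\mathbf x(\cdot)$, $\mathbf s(\cdot)$ and $\Theta(\cdot)\ge0$ on a closed subset of a Euclidean space. Its merit function is (3) with $T=I$ and these maps substituted. Assume the following.

**(F1)** The vectors $\bar{\mathbf x}$ and $\bar{\mathbf s}$ are always linearly dependent, and $\Theta=0$ only at complementary pairs.

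**(F2)** The set $Z=\{\Theta=0,\ \mathbf s=\mathbf 0,\ \mathbf x\in S\}$ is compact.

**(F3)** There is a continuous curve, parametrized by $\tau\ge0$, on which $\mathbf x=(1;\frac12;\frac12)$, $s_1=\tau$ and $\Theta=o(\tau)$ as $\tau\downarrow0$, and which starts in $Z$.

**Theorem 1.** *Under (F1)–(F3), for every choice of weights and every sufficiently small $\epsilon>0$, the merit function of (4) has a trap. The assumptions hold for [17, (15)], and for [17, (23)] with any locally Lipschitz complementarity function in place of the minimum.*

**Proof:** After minimization over $\mathbf y$, the merit function is

$$\Psi_\epsilon=\tfrac12w'(x_0-1)^2+\tfrac12w''(x_2-\tfrac12)^2+\tfrac12w(s_1-\epsilon)^2+\Theta$$

with positive constants $w',w'',w$. A nonzero $\mathbf s$ that is complementary to a point of $S$ is a multiple of $R\mathbf x$ at an endpoint of $S$, so it has $s_1\ne0$. Hence the zero set of $\Psi_0$ is $Z$.

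Take a bounded open neighborhood $U_0$ of $Z$ on whose closure $x_2\ne0$, and put $U=U_0\cap\{x_1>0\}$. On $\partial U_0$, the function $\Psi_0$ is bounded away from zero, so $\Psi_\epsilon\ge w\epsilon^2/2$ there for small $\epsilon$. On the rest of $\partial U$ we have $x_1=0$ and $x_2\ne0$. Then (F1) forces $s_1=0$, and again $\Psi_\epsilon\ge w\epsilon^2/2$.

On the curve of (F3), $\Psi_\epsilon=\frac12w(\epsilon-\tau)^2+o(\tau)$, which is less than $w\epsilon^2/2$ for small $\tau>0$. Finally, $\bar U$ contains no solution, because $x_1\ge0$ on it. So $U$ is a trap.

In [17, (15)], we have $\mathbf x=\lambda\mathbf z$, $\mathbf s=\omega R\mathbf z$ and

$$2\Theta=(z_0-1)^2+\min(\lambda,\omega,\mathbf z^TR\mathbf z)^2.$$

Conditions (F1) and (F2) are immediate. For (F3), take $\lambda=1$, $\mathbf z=(1;\frac12;\frac12)$ and $\omega=-2\tau$.

In [17, (23)], we have $\mathbf x=\lambda_1(1;\mathbf u)+\lambda_2(1;-\mathbf u)$, and $\mathbf s$ has the same form with $\omega_1,\omega_2$. Here $2\Theta$ is $(\|\mathbf u\|^2-1)^2$ plus the two squared complementarity functions. Again (F1) and (F2) are immediate. For (F3), take $\mathbf u=(1;1)/\sqrt2$, $\lambda_{1,2}=(1\pm1/\sqrt2)/2$ and $\omega_1=-\omega_2=\tau/\sqrt2$. Then $\Theta=O(\tau^2)$. ■

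**Remark 1.** For these two systems, $n$ independent copies of (4) give $2^n-1$ disjoint traps. In each copy, choose either $U$ or a small neighborhood of the finitely many zeros of $\Psi_\epsilon$.

**Remark 2.** System [17, (20)] uses $\mathbf x=\lambda_+\mathbf z$ and $\mathbf s=\omega_+R\mathbf z$. Represent any interior feasible $\mathbf x$ with $z_0=1$ and $\omega=-\mathbf z^TR\mathbf z<0$ in every block, and choose $\mathbf y$ by least squares. Only the dual equation can be violated, and $\mathbf s=\mathbf 0$ in a whole neighborhood. This point is therefore a local minimizer. It is spurious unless $\mathbf c\in\operatorname{range}A^T$.

## 4 Ordered Frames

Our main theorem describes what the ordering achieves.

**Theorem 2.** *Let $\psi$ satisfy (A1) and (A2). The following are equivalent.*

*(a) $\psi$ is separately convex.*

*(b) For every $K$ and every $(A,\mathbf b,\mathbf c)$ with $A$ of full row rank, for almost every $(\mathbf w,\mathbf t)$, each stationary point of (3) is a zero of (3).*

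*(c) For all such programs and all $(\mathbf w,\mathbf t)$, the function (3) has no trap.*

*The implications (a) ⇒ (b) ⇒ (c) need only (A1). If (a) fails, then for each $d\ge2$ some strictly feasible program over $\mathcal Q_d\times\mathbb R_+$ has a trap for $\mathbf t=\mathbf e$ and all sufficiently large equal weights.*

The implication (b) ⇒ (c) follows because a trap persists on an open set of parameters $(\mathbf w,\mathbf t)$. We prove (a) ⇒ (b) in §4.1 and §4.2. The last assertion, which gives (c) ⇒ (a), is proved in §4.3.

### 4.1 Stationary Points

Let $\mathbf p$ and $\mathbf q$ denote the gradients of the quadratic term of (3) with respect to $\mathbf x$ and $\mathbf s$.

**Lemma 1.** *Let $\psi$ be separately convex and satisfy (A1). At a stationary point of (3), the pair $(\mathbf x,\mathbf s)$ is complementary, and*

$$\mathbf p\in F(\mathbf x),\qquad\mathbf q\in F(\mathbf s),\qquad\langle\mathbf p,\mathbf e\rangle=\langle\mathbf q,\mathbf e\rangle=0.$$

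**Proof:** We have $T^{-1}\mathbf p\in\operatorname{range}A^T$, and stationarity in $\mathbf y$ gives $AT\mathbf q=\mathbf 0$. Hence

$$\langle\mathbf p,\mathbf q\rangle=0.\tag{5}$$

We shall write each block's contribution to (5) as a sum of nonnegative terms.

Fix a block, and merge the frame elements that have the same pair $(\lambda_j,\omega_j)$. This gives idempotents $\mathbf e_1,\dots,\mathbf e_k$ of ranks $r_\alpha$, with distinct pairs $(\lambda_\alpha,\omega_\alpha)$ in the order of Definition 1. Let $g_\alpha$ and $h_\alpha$ be the values of $\psi_\lambda$ and $\psi_\omega$ at these pairs. Double subscripts denote Peirce components.

*Off-diagonal components.* Take $\mathbf z\in\mathbb V_{\alpha\beta}$ with $\alpha<\beta$. The derivation $4[L_{\mathbf z},L_{\mathbf e_\alpha}]$ sends $\mathbf e_\alpha$ to $\mathbf z$, sends $\mathbf e_\beta$ to $-\mathbf z$, and annihilates the other idempotents. Rotations leave $\Theta$ unchanged, so stationarity gives

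$$(\lambda_\alpha-\lambda_\beta)\,\mathbf p_{\alpha\beta}=(\omega_\beta-\omega_\alpha)\,\mathbf q_{\alpha\beta}.\tag{6}$$

The two coefficients are nonnegative and not both zero. Thus $\langle\mathbf p_{\alpha\beta},\mathbf q_{\alpha\beta}\rangle\ge0$.

*Diagonal components.* Put

$$\mathbf P_\alpha=\mathbf p_{\alpha\alpha}+g_\alpha\mathbf e_\alpha,\qquad\mathbf Q_\alpha=\mathbf q_{\alpha\alpha}+h_\alpha\mathbf e_\alpha,$$

$$\nu_\alpha=\sum_{\beta\le\alpha}\operatorname{tr}\mathbf P_\beta,\qquad\pi_\alpha=-\sum_{\beta\le\alpha}\operatorname{tr}\mathbf Q_\beta,$$

with $\nu_0=\pi_0=0$. Let $\mathbf f$ be any idempotent of $\mathbb V_{\alpha\alpha}$. Choose a frame that splits $\mathbf e_\alpha$ into $\mathbf f$ followed by $\mathbf e_\alpha-\mathbf f$. The ordering is preserved if a positive multiple of $\mathbf e_1+\dots+\mathbf e_{\alpha-1}+\mathbf f$ is added to $\mathbf x$, or subtracted from $\mathbf s$. Therefore

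$$\nu_{\alpha-1}+\langle\mathbf P_\alpha,\mathbf f\rangle\ge0,\qquad\pi_{\alpha-1}-\langle\mathbf Q_\alpha,\mathbf f\rangle\ge0.\tag{7}$$

In particular, $\nu_\alpha\ge0$ and $\pi_\alpha\ge0$.

For $\mathbf f=\mathbf e_\alpha$, the change of $\mathbf x$ may also be reversed if $\alpha=k$ or $\lambda_\alpha>\lambda_{\alpha+1}$. Then $\nu_\alpha=0$. Likewise $\pi_\alpha=0$ if $\alpha=k$ or $\omega_\alpha<\omega_{\alpha+1}$. Consecutive pairs are distinct, so $\nu_\alpha\pi_\alpha=0$ for $\alpha=0,\dots,k$.

Apply (7) to all idempotents $\mathbf f$, and to their complements $\mathbf e_\alpha-\mathbf f$. This gives

$$\begin{aligned}\nu_{\alpha-1}=0&\ \Rightarrow\ \mathbf P_\alpha\succeq\mathbf 0,&\qquad\nu_\alpha=0&\ \Rightarrow\ \mathbf P_\alpha\preceq\mathbf 0,\\ \pi_{\alpha-1}=0&\ \Rightarrow\ \mathbf Q_\alpha\preceq\mathbf 0,&\qquad\pi_\alpha=0&\ \Rightarrow\ \mathbf Q_\alpha\succeq\mathbf 0.\end{aligned}\tag{8}$$

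At least one hypothesis in each column holds. Hence either one of $\mathbf P_\alpha,\mathbf Q_\alpha$ is zero, or both are semidefinite with the same sign. In all cases $\langle\mathbf P_\alpha,\mathbf Q_\alpha\rangle\ge0$.

Summation by parts now shows that the block's contribution to (5) is

$$\begin{aligned}&\sum_{\alpha<\beta}\langle\mathbf p_{\alpha\beta},\mathbf q_{\alpha\beta}\rangle+\sum_\alpha\langle\mathbf P_\alpha,\mathbf Q_\alpha\rangle+\sum_\alpha r_\alpha g_\alpha h_\alpha\\&\qquad+\sum_{\alpha<k}\nu_\alpha(h_{\alpha+1}-h_\alpha)+\sum_{\alpha<k}\pi_\alpha(g_\alpha-g_{\alpha+1}).\end{aligned}\tag{9}$$

If $\nu_\alpha>0$, then $\lambda_\alpha=\lambda_{\alpha+1}$ and $\omega_\alpha<\omega_{\alpha+1}$. Convexity in $\omega$ then gives $h_{\alpha+1}\ge h_\alpha$. Convexity in $\lambda$ treats the last sum in the same way. Together with (A1), this makes every term of (9) nonnegative. By (5), all terms vanish in all blocks.

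From $g_\alpha h_\alpha=0$ and (A1), we get $\psi(\lambda_\alpha,\omega_\alpha)=0$. So the pair is complementary. Also $g_\alpha=h_\alpha=0$, since $\psi$ attains its minimum at these points. The equalities $\nu_k=\pi_k=0$ now say that $\mathbf p$ and $\mathbf q$ have trace zero.

Finally, suppose $\omega_\beta>0$. Then $\lambda_\beta=0$, so $\omega_\alpha\ne\omega_\beta$ for every $\alpha\ne\beta$. By (6), the component of $\mathbf q$ between $\alpha$ and $\beta$ is either zero or a positive multiple of the corresponding component of $\mathbf p$. Their inner product v### vanishes, so it is zero in both cases. Moreover $\pi_{\beta-1}=\pi_\beta=0$, and (8) gives $\mathbf q_{\beta\beta}=\mathbf 0$. Thus $\mathbf q\in F(\mathbf s)$. The proof that $\mathbf p\in F(\mathbf x)$ is symmetric. ■

### 4.2 Residuals

Lemma 1 leaves open whether the linear equations hold. We next show that only finitely many residuals can occur. The argument is of semialgebraic Sard type; compare [4]. For a closed convex cone $C$ with dual cone $C^*$, write $F_C(\mathbf z)=\operatorname{span}(C^*\cap\mathbf z^\perp)$.

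**Lemma 2.** *Let $C$ be a closed convex semialgebraic cone, $B$ a matrix and $\mathbf d$ a vector. For almost every positive diagonal matrix $W$, the set*

$$\{B\mathbf z-\mathbf d:\ \mathbf z\in C,\ B^TW(B\mathbf z-\mathbf d)\in F_C(\mathbf z)\}$$

*is finite.*

**Proof:** The pairs $(W,\mathbf z)$ satisfying these conditions form a semialgebraic set. Take a cylindrical decomposition of it into finitely many $C^1$ cells, with the diagonal entries $w_j$ as the first coordinates [8, Chapter 7]. Discard the cells whose projections to $W$ have measure zero. Each remaining cell is $C^1$-diffeomorphic, compatibly with the projection, to the product of an open set of weights and an open cube or a point.

On such a cell, set $\mathbf r=B\mathbf z-\mathbf d$ and $v=\frac12\sum_jw_jr_j^2$. Consider a $C^1$ curve in the cell, and let $\mathbf a\in C^*\cap\mathbf z(0)^\perp$. The function $\langle\mathbf a,\mathbf z(\tau)\rangle$ is nonnegative and vanishes at $\tau=0$, so its derivative there is zero. Thus $\dot{\mathbf z}(0)$ is orthogonal to $F_C(\mathbf z(0))$, which contains $B^TW\mathbf r$. It follows that

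$$dv=\tfrac12\sum_jr_j^2\,dw_j$$

on the cell. Hence $v$ is constant on the fibers and is a $C^1$ function of $W$ alone, with $r_j^2=2\,\partial v/\partial w_j$. For a given $W$, this determines $\mathbf r$ up to the signs of its entries. ■

**Proof of (a) ⇒ (b):** Let $W_1,W_2$ be the diagonal matrices of primal and dual weights. At a stationary point, put $\mathbf x'=T\mathbf x$ and $\mathbf s'=T^{-1}\mathbf s$, and let

$$\mathbf p'=T^{-1}\mathbf p=A^TW_1(A\mathbf x'-\mathbf b),\qquad\mathbf q'=T\mathbf q=W_2(\mathbf s'-A^T\mathbf y-\mathbf c).$$

Since $T$ is a symmetric automorphism of $K$, Lemma 1 yields

$$\mathbf x',\mathbf s'\in K,\qquad\mathbf p'\in F(\mathbf x'),\qquad\mathbf q'\in F(\mathbf s'),\qquad A\mathbf q'=\mathbf 0,\tag{10}$$

$$\langle\mathbf p',\mathbf t\rangle=0,\qquad\langle\mathbf q',\mathbf t^{-1}\rangle=0.\tag{11}$$

Conditions (10) do not involve $\mathbf t$. Apply Lemma 2 first with $C=K$, $B=A$, $\mathbf d=\mathbf b$, and then with $C=K\times\mathbb R^m$, $B=[I,\,-A^T]$, $\mathbf d=\mathbf c$. For almost every $\mathbf w$, conditions (10) admit only finitely many vectors $\mathbf p'$ and $\mathbf q'$.

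Inversion is a diffeomorphism of $\operatorname{int}K$. So each nonzero vector among these satisfies its equation in (11) only for a null set of points $\mathbf t$. The set of $(\mathbf w,\mathbf t)$ for which (10) and (11) admit $(\mathbf p',\mathbf q')\ne\mathbf 0$ is semialgebraic, hence measurable. It is null by Fubini's theorem.

Outside this set, $\mathbf p'=\mathbf q'=\mathbf 0$. Since $A$ has full row rank, both linear equations hold. Lemma 1 gives $\Theta=0$, and so $\Psi=0$. ■

**Remark 3.** The words "almost every" cannot be removed. In (4) with $\mathbf t=\mathbf e$, take an interior feasible $\mathbf x$ with $x_1>0$, take $\mathbf s=\mathbf 0$, and choose $\mathbf y$ by least squares. All nearby ordered pairs have $s_1\le0$. This point is therefore a spurious local minimizer for every $\psi$.

### 4.3 Necessity of Separate Convexity

We first turn a failure of convexity into a second-order inequality.

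**Lemma 3.** *Let $\psi$ satisfy (A1) and (A2), and suppose $f=\psi(a,\cdot)$ is not convex. Then there are $b_1<b_2$ with $f(b_j)>0$ such that the numbers $h_j=f'(b_j)$ are nonzero, have the same sign, and satisfy*

$$h_1>h_2,\qquad\frac{f''(b_1)}{h_1^2}+\frac{f''(b_2)}{h_2^2}>0.$$

**Proof:** By (A1), $\psi_\omega$ is positive on the open positive quadrant and negative outside the closed one. Also $f'=0$ wherever $f=0$. So $f'$ fails to be nondecreasing in one of three cases:

- on $(0,\infty)$, with $a>0$;
- on $(-\infty,0)$, with $a\ge0$;
- on $\mathbb R$, with $a<0$.

In the first case, put $\ell(\tau)=f'(\tau)$ and $\chi(z)=1$. In the other two, put $\ell(\tau)=-f'(-\tau)$ and $\chi(z)=z$.

Then $\ell$ is positive and $C^1$ on an interval $(\tau_0,\infty)$, where $\tau_0\in\{0,-\infty\}$, and $\liminf_{\tau\downarrow\tau_0}\ell(\tau)=0$. There are $\tau'<\tau''$ with $\ell(\tau')>\ell(\tau'')$. Moreover,

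$$\int_{\tau_0}^{\tau'}\chi(\ell)\,d\tau<\infty,\qquad\int_{\tau''}^\infty\chi(\ell)\,d\tau=\infty.\tag{12}$$

In the last two cases, (12) follows from $f\ge0$ and (A2).

It suffices to find $\tau_1<\tau_2$ with

$$\ell(\tau_1)>\ell(\tau_2),\qquad\frac{\ell'(\tau_1)}{\ell(\tau_1)^2}+\frac{\ell'(\tau_2)}{\ell(\tau_2)^2}>0.\tag{13}$$

Then $(b_1,b_2)$ is $(\tau_1,\tau_2)$ in the first case and $(-\tau_2,-\tau_1)$ in the others.

Suppose (13) never holds. For $0<z<\ell(\tau')$, let $\tau_1(z)$ be the last point before $\tau'$ at which $\ell=z$. By Sard's theorem, $\ell'(\tau_1(z))>0$ for almost every $z$. Fix one such value $z_0>\ell(\tau'')$. At every $\tau\ge\tau''$ with $\ell(\tau)<z_0$, the failure of (13) gives

$$(1/\ell)'(\tau)\ge\ell'(\tau_1(z_0))/z_0^2>0.$$

So $\ell$ decreases to zero on $[\tau'',\infty)$, with negative derivative. Let $\tau_2(z)$ be its inverse there.

Letting $\tau\downarrow\tau_2(z)$ in the negation of (13), we obtain $0<\ell'(\tau_1(z))\le|\ell'(\tau_2(z))|$ for almost every $z<\ell(\tau'')$. The area formula now gives

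$$\int_{\tau''}^\infty\chi(\ell)\,d\tau=\int_0^{\ell(\tau'')}\frac{\chi(z)\,dz}{|\ell'(\tau_2(z))|}\le\int_0^{\ell(\tau'')}\frac{\chi(z)\,dz}{\ell'(\tau_1(z))}\le\int_{\tau_0}^{\tau'}\chi(\ell)\,d\tau.$$

This contradicts (12). ■

**Proof of the last assertion of Theorem 2:** The linear equations in (1) describe exactly the sets of the form

$$\mathcal L=(\mathbf x^*+E)\times(\mathbf s^*+E^\perp),$$

where $E$ is a subspace. Both this class of sets and $\mathcal O$ are invariant under exchanging $\mathbf x$ and $\mathbf s$. Our construction uses only $\mathcal L$, so we may assume that $\psi(a,\cdot)$ is not convex for some $a$. Take $b_j$ and $h_j$ from Lemma 3.

In $\mathcal Q_d$, fix the frame $\mathbf f_{1,2}=(1;\pm1;\mathbf 0)/\sqrt2$. Let $H$ be the orthogonal complement of this frame within the block, and let $\mathbf f_3$ be the unit vector of the block $\mathbb R_+$. Define $\mathcal L_\epsilon$ by

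$$\mathbf x^*=a\mathbf f_1+a\mathbf f_2+\mathbf f_3,\qquad\mathbf s^*=b_1\mathbf f_1+b_2\mathbf f_2,$$

$$E=H\oplus\mathbb R\big(h_1\mathbf f_1+h_2\mathbf f_2-\epsilon\operatorname{sign}(h_1)\mathbf f_3\big).$$

For small $\epsilon>0$ the program is strictly feasible. On the primal side, a bounded move along the displayed generator makes the first two coefficients positive and leaves the third positive. On the dual side, take the first two coefficients large and positive; the equation then makes the third positive.

We claim that $(\mathbf x^*,\mathbf s^*)$ is a strict local minimizer of $\Theta$ on $\mathcal L_0\cap\mathcal O$. Since $b_1<b_2$, each nearby pair in this set has the ordered frame $\mathbf f_1,\mathbf f_2$. So $\mathbf x$ has no component in $H$, and

$$\Theta=\psi(a+\sigma h_1,\ b_1+\tau h_2)+\psi(a+\sigma h_2,\ b_2-\tau h_1)+\psi(1,\zeta)$$

for small parameters $\sigma,\tau,\zeta$. The ordering and $h_1>h_2$ force $\sigma\ge0$. At the origin:

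- the derivative in $\sigma$ is $\sum_j\psi_\lambda(a,b_j)h_j$, which is positive by (A1);
- the derivative in $\tau$ is zero;
- the second derivative in $\tau$ is $f''(b_1)h_2^2+f''(b_2)h_1^2$, which is positive by Lemma 3.

The last term has a strict minimum at $\zeta=0$. This proves the claim. The minimum value $\Theta^*$ is positive.

Take a small bounded neighborhood $U$ of $(\mathbf x^*,\mathbf s^*)$ in $\mathcal O$ such that $\Theta>0$ on $\bar U$ and $\Theta>\Theta^*$ on $\partial U\cap\mathcal L_0$. By compactness, $\Theta>\Theta^*$ also on $\partial U\cap\mathcal L_\epsilon$ for small $\epsilon>0$. Fix such an $\epsilon$. By compactness again, $\min_{\mathbf y}\Psi>\Theta^*$ on all of $\partial U$ when the weights are large. At $(\mathbf x^*,\mathbf s^*)\in\mathcal L_\epsilon$ it equals $\Theta^*$. Hence $U$ is a trap. ■

### 4.4 Min and Fischer–Burmeister Functions

The square of a globally Lipschitz complementarity function is never separately convex. Indeed, $\psi(1,\omega)$ is then bounded for $\omega\ge0$, because $\psi(0,\omega)=0$. Yet it vanishes at $\omega=0$ and is positive afterwards. For the two most common such functions, large weights are not needed to produce a trap.

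**Proposition 1.** *Let $\psi=\frac12\min(\lambda,\omega)^2$ or $\psi=\frac12\phi^2$. For every $d\ge2$ and every common weight $w>0$, some strictly feasible program over $\mathcal Q_d$ has a trap of (3) with $\mathbf t=\mathbf e$.*

**Proof:** Use the frame $\mathbf f_1,\mathbf f_2$ of §4.3, and write $x^j=\langle\mathbf x,\mathbf f_j\rangle$. Impose the constraints $\mathbf x\perp H$ and $x^1+2x^2=3$. The kernel of $A$ is spanned by $\mathbf k=(2\mathbf f_1-\mathbf f_2)/\sqrt5$. Take $\mathbf c=\epsilon\mathbf k$. The program is strictly feasible, and for $\epsilon>0$ its solution has $x^1=0$. After minimization over $\mathbf y$, the dual residual has norm $|\beta-\epsilon|$, where $\beta=\langle\mathbf k,\mathbf s\rangle$.

For $\epsilon=0$, the zeros of the merit function are the pairs $(\mathbf x,\mathbf 0)$ with $\mathbf x$ feasible. Take a bounded open neighborhood $U_0$ of this compact set, and put $U=U_0\cap\{x^1>2\}$. On $\partial U_0$, the merit function stays bounded away from zero as $\epsilon\to0$.

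Consider points of $\bar U_0$ with $x^1=2$ and $\Psi\le w\epsilon^2/2$. As $\epsilon\to0$, they tend to $(2\mathbf f_1+\frac12\mathbf f_2,\mathbf 0)$, and their frames tend to $\mathbf f_1,\mathbf f_2$. For both choices of $\psi$ we have $\Theta=\frac12(1+o(1))(\omega_1^2+\omega_2^2)$, so $\omega_j=O(\epsilon)$. Since $\omega_1\le\omega_2$,

$$\beta=\frac{2\omega_1-\omega_2}{\sqrt5}+o(\epsilon)\le\frac{\omega_1+\omega_2}{2\sqrt5}+o(\epsilon)\le\sqrt{\frac{\omega_1^2+\omega_2^2}{10}}+o(\epsilon).$$

Minimizing over $\beta$ shows that, on $\partial U$,

$$\Psi\ge\frac{\epsilon^2}2\cdot\frac{10w}{w+10}-o(\epsilon^2).$$

On the other hand, for small $\beta>0$ the ordered pair $\mathbf x=3\mathbf f_1$, $\mathbf s=\sqrt5\,\beta(\mathbf f_1+\mathbf f_2)$ lies in $U$ and has $\Theta=\frac52\beta^2(1+o(1))$. For $\beta=w\epsilon/(w+5)$, its value is

$$\frac{\epsilon^2}2\cdot\frac{5w}{w+5}+o(\epsilon^2).$$

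This is smaller than the bound on $\partial U$. Since $\bar U$ contains no solution, $U$ is a trap for small $\epsilon>0$. ■

## 5 Globalization

Let $K$ now be a product of $n$ second-order cones. The ordered pairs of a block are exactly

$$\mathbf x=(\xi;\ \theta\mathbf v),\qquad\mathbf s=(\eta;\ -(1-\theta)\mathbf v),\qquad0\le\theta\le1.\tag{14}$$

For a one-dimensional block, omit $\theta$ and $\mathbf v$. A cone of dimension $d\ge2$ thus needs $d+2$ variables, the same number as in [17, (15)]. The eigenvalues are

$$\lambda_{1,2}=(\xi\pm\theta\|\mathbf v\|)/\sqrt2,\qquad\omega_{1,2}=(\eta\mp(1-\theta)\|\mathbf v\|)/\sqrt2.$$

Under (A1), the sum $\psi(\lambda_1,\omega_1)+\psi(\lambda_2,\omega_2)$ is $C^1$ and even in the quantity $\|\mathbf v\|$. Hence it is $C^1$ in $(\xi,\eta,\theta,\mathbf v)$, and its gradient in $\mathbf v$ vanishes at $\mathbf v=\mathbf 0$.

So $\Psi$ is a $C^1$ function on a box. Let $\mathbf z$ collect all variables, including $\mathbf y$, and let $\Pi$ be the projection onto the box. One iteration is the following.

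1. List $\mathbf z^k$ and the at most $2n$ points obtained from it by setting one $\theta_i$ to $0$ or to $1$.
2. For each listed $\mathbf z$, compute $\mathbf d=\Pi(\mathbf z-\nabla\Psi(\mathbf z))-\mathbf z$. Find the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(\mathbf z+\alpha\mathbf d)\le\Psi(\mathbf z)-\frac\alpha2\|\mathbf d\|^2$.
3. Let $\mathbf z^{k+1}$ be any point of the box whose value is at most the least value found in step 2.

Step 1 deals with the fact that $\theta_i$ has no effect when $\mathbf v_i=\mathbf 0$. It is analogous to the rank reduction step in [14]. Step 3 allows a Newton point to be accepted whenever it lies in the box and is better.

Let $\delta$ be the distance, in the norm $\|\cdot\|_{\mathbf w}$, from $(\mathbf b;\mathbf c)$ to the data $(\mathbf b';\mathbf c')$ for which the program with matrix $A$ is not strictly feasible. This is a distance to infeasibility in the sense of [15], with $A$ held fixed.

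**Theorem 3.** *Take any SOCP with $A$ of full row rank, and let $\psi=\psi_*$. For almost every $(\mathbf w,\mathbf t)$, the following hold for every starting point.*

*(i) Each accumulation point of $\{\mathbf z^k\}$ gives a solution of (1).*

*(ii) If $\Psi(\mathbf z^0)<\delta^2/2$, then $\{\mathbf z^k\}$ is bounded, and the distance from $(T\mathbf x^k,T^{-1}\mathbf s^k,\mathbf y^k)$ to the solution set of (1) tends to zero.*

**Proof:** (i) Let $\mathbf z^*$ be an accumulation point. Then $\Psi(\mathbf z^k)$ decreases to $\Psi(\mathbf z^*)$. The direction $\mathbf d$ is continuous in $\mathbf z$ and satisfies $\nabla\Psi^T\mathbf d\le-\|\mathbf d\|^2$. Since $\Psi$ is $C^1$, step 2 achieves a decrease bounded away from zero near any point where $\mathbf d\ne\mathbf 0$. Hence $\mathbf d=\mathbf 0$ at $\mathbf z^*$.

If $\mathbf v_i^*\ne\mathbf 0$, then (14) is locally a smooth change of variables from the frame and its ordered coefficients. So the stationarity conditions of §2 hold in block $i$.

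If $\mathbf v_i^*=\mathbf 0$, resetting $\theta_i$ does not change $\Psi(\mathbf z^*)$. The preceding argument then gives $\mathbf d=\mathbf 0$ at both reset points as well. The gradient in $\mathbf v_i$ is $\theta_i\bar{\mathbf p}_i-(1-\theta_i)\bar{\mathbf q}_i$, so $\bar{\mathbf p}_i=\bar{\mathbf q}_i=\mathbf 0$. Together with stationarity in $\xi_i$ and $\eta_i$, this makes all derivatives in block $i$ vanish, for every frame.

Thus $\mathbf z^*$ gives a stationary point of (3), and Theorem 2 applies.

(ii) Suppose a subsequence tends to infinity. Since $\phi(\lambda,\omega)\ge\max(-\lambda,-\omega)$, the bound on $\Theta$ bounds all eigenvalues from below. By (2), it also bounds each product $\lambda_j\omega_j$ from above. Write $\mathbf x'=T\mathbf x^k$ and $\mathbf s'=T^{-1}\mathbf s^k$. For some constant $M$,

$$\mathbf x'+M\mathbf t\in K,\qquad\mathbf s'+M\mathbf t^{-1}\in K,\qquad\langle\mathbf x',\mathbf s'\rangle\le M.\tag{15}$$

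Pass to a further subsequence along which the residuals converge. Their limit has norm less than $\delta$, so adding it to $(\mathbf b;\mathbf c)$ gives strictly feasible data. As $A$ has full row rank, there are $\hat{\mathbf x}^k$ and $\hat{\mathbf s}^k$, converging to points of $\operatorname{int}K$, such that

$$\mathbf x'-\hat{\mathbf x}^k\in\ker A,\qquad\mathbf s'-\hat{\mathbf s}^k\in\operatorname{range}A^T.$$

These two vectors are orthogonal. Hence

$$\langle\mathbf x',\hat{\mathbf s}^k\rangle+\langle\hat{\mathbf x}^k,\mathbf s'\rangle=\langle\mathbf x',\mathbf s'\rangle+\langle\hat{\mathbf x}^k,\hat{\mathbf s}^k\rangle$$

is bounded above. With (15), this bounds $\mathbf x'$ and $\mathbf s'$. It then bounds $\mathbf y^k$ and the vectors $\mathbf v_i=\bar{\mathbf x}_i-\bar{\mathbf s}_i$, a contradiction. The last assertion follows from boundedness and (i). ■

**Corollary 1.** *Let $(\mathbf x^{\rm old},\mathbf s^{\rm old},\mathbf y^{\rm old})$ solve (1) for the data $(A-\Delta A,\ \mathbf b-\Delta\mathbf b,\ \mathbf c-\Delta\mathbf c)$. In the setting of Theorem 3, the method started at $(T^{-1}\mathbf x^{\rm old},T\mathbf s^{\rm old},\mathbf y^{\rm old})$ converges to the new solution set whenever*

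$$\big\|(\Delta\mathbf b-\Delta A\,\mathbf x^{\rm old};\ \Delta\mathbf c+\Delta A^T\mathbf y^{\rm old})\big\|_{\mathbf w}<\delta.$$

**Proof:** The scaled old pair is complementary. So it is ordered and has $\Theta=0$. The left side is therefore $\sqrt{2\Psi(\mathbf z^0)}$, and Theorem 3(ii) applies. ■

## 6 Properties

Sharing the frame is compatible with a landscape that has no spurious stationary points. Three ingredients achieve this, and each has a separate role.

- The ordering removes the traps of Theorem 1, which no locally Lipschitz complementarity function avoids.
- Separate convexity prevents new traps at equal eigenvalues, such as those of Proposition 1.
- A generic weighting and scaling removes the flat local minima of Remark 3. Both may be arbitrarily close to the standard ones.

The residual in Corollary 1 is the one that appears in [17, Theorem 5]. Here its admissible size is a distance to infeasibility, and neither nondegeneracy nor strict complementarity is assumed. For fixed $A$, the corollary covers every perturbation smaller than half the old data's distance to infeasibility. Just beyond that full distance there are infeasible programs, so this radius is optimal within a factor of two.

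The results have limits. Theorem 3 gives convergence but no rate, and we report no computations or claims of speed relative to other methods. The algorithm is given only for second-order cones, although Theorem 2 covers all symmetric cones. For a general $\psi$ that is not separately convex, our traps require large weights; we remove that requirement only for the min and Fischer–Burmeister functions.
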